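# Cyclic Systems of Variational Inequalities and the Compact Dynamics of Convex Gradient Steps Longer Than 2/L in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compact dynamical systems occur in the gradient-projection method when the step $\lambda$ exceeds the classical bound $2/L$. A continuous self-mapping of a compact metric space is conjugate to a restriction of $P_E(I-\lambda\nabla f)$, for some closed convex $E\subset\ell^2$ and some convex $f$ with $L$-Lipschitz gradient, if and only if it has no orbit of odd least period $m\ge3$ with $\lambda L<2m/(m-1)$. For unconstrained $\sigma$-strongly convex functions, we obtain the corresponding classification when $(1-\lambda\sigma)(\lambda L-1)>1$. When this product is less than one, every bounded orbit satisfies $\sum\|x_{k+2}-x_k\|^2<\infty$. When it exceeds one, fixed-point-free Lipschitz mappings of compact Euclidean sets are realized in finite dimension, provided their odd periods are strictly above the threshold. As an application, we find the exact range of steps for which a cyclic system of $m$ variational inequalities, with one convex gradient operator and equal steps, always reduces to the classical variational inequality. For three inequalities the range is $\lambda L<3$.

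## 1. Introduction

Projection methods for variational inequalities are usually studied under a bound on the step size. This paper asks what can happen when that bound is exceeded.

Let $H$ be a real Hilbert space, let $E\subset H$ be nonempty, closed, and convex, and let $P_E$ be the metric projection. The problem $VI(A,E)$ asks for $x^*\in E$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in E. \tag{1.1}$$

The mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. By the Baillon–Haddad theorem [1], an $L$-Lipschitz gradient of a convex function on $H$ has this property with $\alpha=1/L$.

Verma [2] replaced (1.1) by a system of two inequalities, and Ceng et al. [3] allowed two different operators in that system. In 2011, Kumam et al. [4] passed to three inequalities. For a single operator, their system reads

$$\begin{aligned}
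\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle&\ge0,\\
\langle\mu Az^*+y^*-z^*,x-y^*\rangle&\ge0,\\
\langle\tau Ax^*+z^*-x^*,x-z^*\rangle&\ge0,\quad\forall x\in E.
\end{aligned}\tag{1.2}$$

Their convergence theorem assumes that the steps lie in $(0,2\alpha)$. With equal steps, (1.2) is the case $m=3$ of the problem of finding $x_k\in E$, $k\in\mathbb Z/m\mathbb Z$, such that

$$\langle\lambda Ax_k+x_{k+1}-x_k,\,x-x_{k+1}\rangle\ge0,\quad\forall x\in E,\ \forall k. \tag{1.3}$$

Equivalently, $x_{k+1}=P_E(x_k-\lambda Ax_k)$. The constant solutions of (1.3) are the solutions of (1.1), and the others are periodic orbits of the projection method. On the real line, the passage from two inequalities to three is therefore a large one, because period three forces every period and chaos [5, 6].

Several kinds of nonconvergent behavior are known. In one dimension, gradient steps of convex piecewise quadratic functions include skew tent maps of the kind studied by Ito et al. [7]. Chen and Bruna [8] studied orbits of period two, and Hofmann [9] studied period doubling in a quartic model. Meng et al. [10] constructed stable cycles for logistic regression, and Hadiji et al. [11] found chaos in periodically varying problems. Goujaud et al. [12, 13] searched for cycles of first-order methods over a whole function class, using interpolation inequalities and, in [13], circulant Gram matrices. We use both of these ideas.

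These works concern particular objectives or periodic orbits. We ask for all the compact dynamical systems that can occur at a given step size. Tao [14] studied an embedding question of this kind for motion in a potential well. To our knowledge, it has not been answered for gradient steps.

For $0\le\sigma<L$, let $\mathcal F_{\sigma,L}(H)$ be the class of differentiable $f:H\to\mathbb R$ such that $f-\frac\sigma2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. Fix $\lambda>0$ and write $T_f=I-\lambda\nabla f$. A *compact system* $(K,h)$ is a continuous self-mapping $h$ of a nonempty compact metric space $K$. We call it *realizable in $H$* if there are $f\in\mathcal F_{\sigma,L}(H)$ and a continuous injection $X:K\to H$ with

$$X\circ h=T_f\circ X. \tag{1.4}$$

Put

$$s=\lambda L-1,\qquad b=1-\lambda\sigma,\qquad\beta=bs-1. \tag{1.5}$$

Then $b+s>0$, so $\beta>0$ implies $0<b\le1<s$. When $\beta>0$, define $\psi\ge0$ and $m_*>1$ by

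$$\sinh^2\psi=\frac{(s^2-1)(1-b^2)}{4bs},\qquad\frac{\sinh(m_*\psi)}{\sinh\psi}=\frac{s+b}{\beta}. \tag{1.6}$$

If $\sigma=0$, then $\psi=0$, the quotient of hyperbolic sines is read as $m_*$, and $m_*=\lambda L/(\lambda L-2)$. Our results are as follows.

(i) If $\beta>0$, there are only two obstructions to realizing a compact system in $\ell^2$: an odd least period $m$ with $3\le m<m_*$ and, when $\sigma>0$, a second fixed point (Theorem 3.5).

(ii) If $\beta>0$, a Lipschitz self-mapping of a compact Euclidean set with no fixed point and no odd period $m\le m_*$ is realizable in finite dimension (Theorem 3.6).

(iii) If $\beta<0$, every bounded orbit of $T_f$ satisfies $\sum\|x_{k+2}-x_k\|^2<\infty$ (Theorem 3.7).

(iv) If $\sigma=0$, allowing a constraint set $E$ does not change the classification (Corollary 4.3).

In particular, for convex functions period three first appears at $\lambda L=3$. At that same step, a single convex function on $\ell^2$ realizes every compact system.

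## 2. Preliminaries

Throughout, $s,b,\beta$ are given by (1.5). We use the following known results.

**Lemma 2.1** (see Bauschke and Combettes [15]).

(i) *A differentiable convex $\varphi:H\to\mathbb R$ has a $c$-Lipschitz gradient, $c>0$, if and only if $\frac c2\|\cdot\|^2-\varphi$ is convex. In this case*

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac1{2c}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2. \tag{2.1}$$

(ii) *If $\Phi$ is proper, lower semicontinuous, and convex, then $\Phi_1(z)=\inf_w\{\Phi(w)+\frac12\|z-w\|^2\}$ is convex and has a nonexpansive gradient. If $u\in\partial\Phi(v)$, then $\nabla\Phi_1(u+v)=u$.*

The next lemma is a form of the interpolation theorem of Taylor et al. [16]. We give the proof because our index sets may be infinite.

**Lemma 2.2.** *Let $(x_i,y_i)$ be a nonempty family in $H\times H$, and put $u_i=bx_i-y_i$ and $v_i=sx_i+y_i$. There is $f\in\mathcal F_{\sigma,L}(H)$ with $T_fx_i=y_i$ for all $i$ if and only if there are real numbers $F_i$ with*

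$$F_j-F_i-\langle u_i,v_j-v_i\rangle\ge0,\quad\forall i,j. \tag{2.2}$$

*If such an $f$ exists and the $x_i$ are bounded, the $F_i$ can be chosen bounded.*

*Proof.* Put $c=b+s=\lambda(L-\sigma)$, so that $u_i+v_i=cx_i$. Given $f$, the convex function $\varphi=\lambda(f-\frac\sigma2\|\cdot\|^2)$ has a $c$-Lipschitz gradient, and $\nabla\varphi(x_i)=u_i$. With $F_i=c\varphi(x_i)-\frac12\|u_i\|^2$, inequality (2.2) is (2.1) multiplied by $c$.

Conversely, put $\Phi(w)=\sup_i\{F_i+\langle u_i,w-v_i\rangle\}$. By (2.2), $\Phi(v_i)=F_i$ and $u_i\in\partial\Phi(v_i)$. By Lemma 2.1(ii), the function $f(x)=\frac\sigma2\|x\|^2+(\lambda c)^{-1}\Phi_1(cx)$ has the required properties. □

**Lemma 2.3** (see Assouad [17]). *For $d\ge1$ and $0<\gamma<1$, there are $d'$, $C$, and $J:\mathbb R^d\to\mathbb R^{d'}$ such that*

$$\|z-z'\|^\gamma\le\|Jz-Jz'\|\le C\|z-z'\|^\gamma,\quad\forall z,z'.$$

**Lemma 2.4** (see Dugundji [18]). *A continuous mapping from a closed subset of a metric space into a normed space extends continuously to the whole metric space.*

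*Remark 2.5.* Let $\beta>0$. The first equation in (1.6) gives $(se^\psi-be^{-\psi})(se^{-\psi}-be^\psi)=\beta^2$. Together with the second, it yields $\beta e^{\pm m_*\psi}=se^{\pm\psi}-be^{\mp\psi}$. Hence

$$\beta\cosh((m_*-t)\psi)+b\cosh((t+1)\psi)-s\cosh((t-1)\psi)=0,\quad\forall t\in\mathbb R. \tag{2.3}$$

Put $\Theta(t)=\cosh(t\psi)$ if $\psi>0$, and $\Theta(t)=t^2$ if $\psi=0$. By (2.3) in the first case and by expansion in the second,

$$\beta\Theta(m_*-t)+b\Theta(t+1)-s\Theta(t-1)\quad\text{does not depend on }t. \tag{2.4}$$

For fixed $b\in(0,1]$, the number $m_*$ is a continuous function of $s\in(1/b,\infty)$. It tends to $\infty$ as $s\downarrow1/b$ and to $1$ as $s\to\infty$. This is clear if $b=1$. If $b<1$, then $\psi$ has a finite positive limit at the left endpoint, where $\beta\to0$. At the right endpoint $\psi\to\infty$, while $e^{(m_*-1)\psi}\le(s+b)/\beta$ remains bounded.

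## 3. Main Results

In this section, we first determine the possible odd periods. We then solve (2.2) on an arbitrary compact system, initially in the mean and afterwards pointwise. **We assume $\beta>0$ up to the end of the proof of Theorem 3.6.**

For any $m$-periodic sequence $(x_k)$, put $u_k=bx_k-x_{k+1}$, $v_k=sx_k+x_{k+1}$, and

$$c_j=\frac1m\sum_k\langle x_k,x_{k+j}\rangle,\qquad d_j=2(c_0-c_j),\qquad g_j=\frac1m\sum_k\langle u_k,v_{k+j}\rangle,$$

where the sums run over one period. Then $d_j=d_{m-j}$ and

$$\begin{aligned}
g_j&=\beta c_j+bc_{j+1}-sc_{j-1},\\
\Delta_j:=2(g_0-g_j)&=\beta d_j+bd_{j+1}-sd_{j-1}+(s-b)d_1.
\end{aligned}\tag{3.1}$$

If $(x_k)$ is an orbit of some $T_f$, summing (2.2) gives $\Delta_j\ge0$ for all $j$. Since $v_k=(b+s)x_k-u_k$, we also have

$$\frac{\Delta_j}{b+s}=\frac2m\sum_k\langle u_k,x_k-x_{k+j}\rangle-\frac1{m(b+s)}\sum_k\|u_{k+j}-u_k\|^2. \tag{3.2}$$

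With the sequence and $b$ fixed, *the quantity (3.2) is strictly increasing in $s$ unless $j$ is a period of the sequence.* Indeed, if the last sum vanishes, then $z_k=x_{k+j}-x_k$ satisfies $z_{k+1}=bz_k$ and $\sum_kz_k=0$. As $b>0$, every $z_k$ is zero.

A *model $m$-cycle* is a family of distinct vectors $(\xi_k)_{k\in\mathbb Z/m\mathbb Z}$ with sum zero such that $\langle\xi_k,\xi_{k+j}\rangle$ depends only on $j$ and $g_j\le g_0$ for all $j$. It is *strict* if $g_j<g_0$ for $j\ne0$. By Lemma 2.2 with $F_i=0$, a model cycle is an orbit of some $T_f$. Since $s>1$, the numbers $\xi_k=(-1)^k$ form a strict model $2$-cycle.

For a model cycle, $\sum_jg_j=0$, so $g_0\ge0$. Therefore, for $t,t'\ge0$,

$$\frac{g_0}2(t'^2-t^2)-\langle tu_i,\,t'v_j-tv_i\rangle=\frac{g_0}2(t-t')^2+tt'(g_0-g_{j-i})\ge0. \tag{3.3}$$

**Lemma 3.1.** *For every odd $m\ge3$ with $m\ge m_*$, there is a model $m$-cycle in $\mathbb R^{m-1}$. It can be chosen strict if $m>m_*$, and with $\Delta_2=\Delta_4=\dots=\Delta_{m-1}=0$ if $m=m_*$.*

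*Proof.* Suppose first that $m=m_*$. The numbers $a_k=\Theta(m-2k)$, $0\le k\le m$, define an even function on $\mathbb Z/m\mathbb Z$. The expression $2\cosh(2\psi)a_k-a_{k+1}-a_{k-1}$ takes the same value at all $k\ne0$. Its value at $k=0$ is larger by $\Theta(m+2)-\Theta(m-2)>0$. Thus the discrete Fourier transform of $a$ at a nonzero frequency $\vartheta$ is

$$\frac{\Theta(m+2)-\Theta(m-2)}{2\cosh2\psi-2\cos\vartheta}>0.$$

Let $\bar a$ be the mean of $a$. The circulant matrix of $a-\bar a$ is positive semidefinite, and its kernel consists of the constant vectors. Since $2$ is invertible modulo $m$, there are affinely independent $\xi_i\in\mathbb R^{m-1}$ with sum zero and $\langle\xi_i,\xi_{i+2k}\rangle=a_k-\bar a$. For these vectors,

$$c_j+\bar a=\begin{cases}\Theta(m-j),&j\text{ even},\ 0\le j\le2m,\\ \Theta(j),&j\text{ odd},\ |j|\le m.\end{cases}$$

By (2.4) and (3.1), $g_j=g_0$ for even $j\in[0,m-1]$. For the same $j$,

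$$g_{-j}=g_j-(b+s)\big(\Theta(j+1)-\Theta(j-1)\big)\le g_0.$$

These indices cover all residues, which settles the case $m=m_*$.

If $m>m_*$, Remark 2.5 gives $s'\in(1/b,s)$ at which the threshold equals $m$. Take the cycle constructed for $s'$. By (3.2), it is strict for $s$. □

**Lemma 3.2.** *No mapping $T_f$, $f\in\mathcal F_{\sigma,L}(H)$, has an orbit of odd least period $m$ with $3\le m<m_*$.*

*Proof.* Write $m=2n+1$. We first show that, for parameters with $m_*=m$, every $m$-periodic sequence satisfies

$$\sum_{k=1}^n\mu_k\Delta_{2k}=0,\qquad\mu_k=\cosh((m-2k)\psi)>0. \tag{3.4}$$

Insert (3.1) and use $d_{2k+1}=d_{2(n-k)}$ and $d_0=0$. For $1\le l<n$, the coefficient of $d_{2l}$ is $\beta\mu_l+b\mu_{n-l}-s\mu_{n-l+1}$. It vanishes by (2.3) with $t=2l$. Hence the sum is a multiple of $d_{2n}=d_1$, with a factor independent of the sequence. For the cycle of Lemma 3.1 the sum is zero and $d_1>0$. The factor is therefore zero, which proves (3.4).

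Now suppose that $m<m_*$ and that $T_f$ has an orbit of least period $m$. Then all $\Delta_{2k}\ge0$. By Remark 2.5, the threshold equals $m$ at some $s'>s$. By (3.2), the same sequence has $\Delta_{2k}>0$ at $s'$ for $1\le k\le n$. This contradicts (3.4). □

Next, fix a compact system $(K,h)$. Let $\Pi$ be the set of periodic points whose least period is odd and at most $m_*$. This set is closed, contains all fixed points, and satisfies $h(\Pi)=\Pi$. Put

$$\mathcal N=\{(p,p):p\in K\}\cup(\Pi\times\Pi),\qquad\Omega=(K\times K)\setminus\mathcal N.$$

A *pair* $Z=(X,F)$ consists of a bounded mapping $X$ from $K$ into a separable Hilbert space and a bounded function $F:K\to\mathbb R$. Its *size* is $|Z|=\sup\|X\|^2+\sup|F|$. With $u=bX-X\circ h$ and $v=sX+X\circ h$, define

$$D_Z(p,q)=F(q)-F(p)-\langle u(p),v(q)-v(p)\rangle. \tag{3.5}$$

Then $|D_Z|\le8s|Z|$. By Lemma 2.2, if $D_Z\ge0$, then (1.4) holds for some $f$.

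We add pairs and multiply them by $t\ge0$ according to

$$Z+Z'=(X\oplus X',F+F'),\qquad tZ=(\sqrt t\,X,tF).$$

The function $D_Z$ is additive and positively homogeneous in $Z$. The size is subadditive and positively homogeneous. A pair is *elementary* if $X$ takes values in a finite-dimensional space and both $X$ and $F$ are Lipschitz and vanish on $\Pi$. For such a pair, $D_Z=0$ on $\mathcal N$.

We will twice use the choice $F=\frac12(bs\|X\|^2-\|X\circ h\|^2)$. Writing $x=X(p)$, $y=X(hp)$, $x'=X(q)$, and $y'=X(hq)$, we then have

$$D_Z(p,q)=\frac{bs}2\|x-x'\|^2-\frac12\|y-y'\|^2-b\langle x,y'-y\rangle+s\langle y,x'-x\rangle. \tag{3.6}$$

**Lemma 3.3.** *There is a constant $M$, depending only on $b$ and $s$, with the following property. For every Borel probability measure $\pi$ on $K\times K$, there is an elementary pair $Z$ with $|Z|\le M$ and*

$$\int D_Z\,d\pi\ge\pi(\Omega)-\frac14. \tag{3.7}$$

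*Proof.* We construct three finite-dimensional Borel pairs that vanish on $\Pi$ and whose sizes are bounded in terms of $b$ and $s$. Put $\Gamma=\{(hq,q):q\notin\Pi\}$. Let $\mathcal Q_l$ be finite Borel partitions of $K\setminus\Pi$ with mesh tending to zero.

*Step 1: points that are not consecutive.* Assign orthonormal vectors to the cells of $\mathcal Q_l$. Let $X(p)$ be the vector of the cell containing $p$, let $X=0$ on $\Pi$, and take $F$ as in (3.6).

Fix $(p,q)\in\Omega$. For large $l$, distinct points among $p,q,hp,hq$ that lie outside $\Pi$ belong to different cells. In the notation of (3.6), we then have

$$\|x-x'\|^2\ge\max\{1,\|y-y'\|^2\},\quad\langle x,y\rangle=0,\quad\langle y,x'\rangle\ge0,\quad\langle x,y'\rangle\le\mathbf 1_\Gamma(p,q).$$

Thus (3.6) is at least $\beta/2-\mathbf 1_\Gamma(p,q)$. On $\mathcal N$ it is zero, and it is bounded uniformly in $l$. By Fatou's lemma, for some $l$ the pair $Z_1=(2/\beta)(X,F)$ satisfies

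$$\int D_{Z_1}\,d\pi\ge\pi(\Omega)-\frac2\beta\pi(\Gamma)-\frac1{12}. \tag{3.8}$$

*Step 2: consecutive points of long orbits and of orbits that meet $\Pi$.* Put $\theta=s^{-1/2}$ and define

$$\tau(w)=-\theta^{-1}\operatorname{sgn}(w)\max\{|w|-1+\theta,0\},\qquad w_j=(-1)^j(1-\theta^j),\quad j\ge0.$$

Then $w_0=\tau(0)=0$ and $\tau(w_j)=w_{j-1}$ for $j\ge1$. The piecewise linear functions $U(w)=bw-\tau(w)$ and $V(w)=sw+\tau(w)$ have slopes at least $b$ and $s-\sqrt s$, respectively. Hence $G(w)=\int_0^wU(z)V'(z)\,dz$ satisfies

$$G(w')-G(w)-U(w)\big(V(w')-V(w)\big)\ge\frac{b(s-\sqrt s)}2(w-w')^2. \tag{3.9}$$

For a Borel set $B\subset K\setminus\Pi$, let $j(p)$ be the least $j\ge0$ with $h^jp\in B\cup\Pi$, and let $j(p)=\infty$ if there is none. Put $X(p)=w_{j(p)}$ if $j(p)<\infty$ and $X(p)=0$ otherwise. Put $F=G\circ X$.

For every $p\notin B$ we have $X(hp)=\tau(X(p))$. So, when $p,q\notin B$, the expression (3.5) is the left-hand side of (3.9) with $w=X(p)$ and $w'=X(q)$. Also $|w_j-w_{j-1}|\ge1-\theta$ for $j\ge1$. A fixed multiple $Z_B$ of $(X,F)$ therefore satisfies

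$$D_{Z_B}(p,q)\ge\mathbf 1_\Gamma(p,q)\mathbf 1_{\{j(q)<\infty\}}-M_1\big(\mathbf 1_B(p)+\mathbf 1_B(q)\big), \tag{3.10}$$

where $M_1$ and the bound on $|Z_B|$ depend only on $b$ and $s$.

Choose $t\in(0,1)$ with $(2M_1+2)t\le\beta/24$, and then an integer $n_0$ with $(1-t)^{n_0}\le t$. Let $\Gamma'$ consist of those $(hq,q)\in\Gamma$ for which the forward orbit of $q$ meets $\Pi$ or contains at least $n_0$ points.

Form $B$ by selecting each cell of $\mathcal Q_l$ independently with probability $t$. Each point belongs to $B$ with probability at most $t$. For fixed $(hq,q)\in\Gamma'$ and all large $l$, the probability that $j(q)<\infty$ is at least $1-t$. Integrate (3.10), take expectations, and apply Fatou's lemma. For some $l$ and some $B$, the pair $Z_2=Z_B$ satisfies

$$\int D_{Z_2}\,d\pi\ge\pi(\Gamma')-(2M_1+2)t\ge\pi(\Gamma')-\frac\beta{24}. \tag{3.11}$$

*Step 3: the remaining consecutive points.* Let $2\le n<n_0$, where $n$ is even or $n>m_*$. Let $K_n$ be the set of points whose orbit enters a cycle of least period $n$. It is Borel, is disjoint from $\Pi$, and satisfies $h^{-1}(K_n)=K_n$. If $(hq,q)\in\Gamma\setminus\Gamma'$, then $q$ belongs to one of these sets.

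Order $K$ by a Borel injection into $\mathbb R$. For $p\in K_n$, put $\phi(p)=-k\bmod n$, where $h^kp$ is the least point of the cycle that $p$ enters. Then $\phi$ is well defined and Borel, and $\phi(hp)=\phi(p)+1$.

If $n$ is odd, take a strict model $n$-cycle from Lemma 3.1. If $n$ is even, take the strict model $2$-cycle and reduce $\phi$ modulo $2$. Put $(X(p),F(p))=(\xi_{\phi(p)},g_0/2)$ on $K_n$, and $(0,0)$ elsewhere. By (3.3), the function (3.5) is nonnegative everywhere. It equals $g_0-g_{-1}>0$ at $(hq,q)$ for $q\in K_n$. Rescaling and adding these finitely many pairs, we obtain $Z_3$ with

$$D_{Z_3}\ge\mathbf 1_{\Gamma\setminus\Gamma'}. \tag{3.12}$$

*Step 4: approximation.* The size of $Z=Z_1+(2/\beta)(Z_2+Z_3)$ is bounded by a constant $M=M(b,s)$. By (3.8), (3.11), and (3.12),

$$\int D_Z\,d\pi\ge\pi(\Omega)-\frac16.$$

Let $\nu$ be the sum of the two marginals of $\pi$ and of their images under $h$. Lipschitz functions with compact support in $K\setminus\Pi$ are dense in $L^1(K\setminus\Pi,\nu)$. After radial truncation, we obtain elementary pairs of size at most $M$ that converge to $Z$ $\nu$-almost everywhere. Their functions (3.5) converge to $D_Z$ $\pi$-almost everywhere. By bounded convergence, one of these pairs satisfies (3.7). □

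**Lemma 3.4.** *Let $\omega:K\times K\to\mathbb R$ be continuous, with $\omega\le0$ on $\mathcal N$ and $\omega\le a$ everywhere, where $a>0$. There are elementary pairs $Z_1,Z_2,\dots$ such that*

$$|Z_k|\le2^{1-k}Ma,\qquad\sum_{i=1}^kD_{Z_i}\ge\omega-2^{-k}a,\quad\forall k\ge1. \tag{3.13}$$

*Proof.* We first find $Z_1$, and by homogeneity we may take $a=1$. The functions $D_Z$, with $Z$ elementary and $|Z|\le M$, form a convex subset of $C(K\times K)$. Suppose that it is disjoint from the open convex set

$$\mathcal O=\{e\in C(K\times K):e>\omega-1/2\}.$$

By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\pi$ with $\int D_Z\,d\pi\le\int e\,d\pi$ for all such $Z$ and all $e\in\mathcal O$. Since $\mathcal O$ is stable under the addition of nonnegative functions, $\pi$ is positive. Normalize it to be a probability measure. Then

$$\int D_Z\,d\pi\le\int\omega\,d\pi-\frac12\le\pi(\Omega)-\frac12$$

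for all such $Z$, contrary to Lemma 3.3. Thus $Z_1$ exists.

The function $\omega-D_{Z_1}$ is nonpositive on $\mathcal N$ and is at most $a/2$. Induction completes the proof. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $0\le\sigma<L$ and $\lambda>0$ satisfy $(1-\lambda\sigma)(\lambda L-1)>1$, and define $m_*$ by (1.6). A compact system $(K,h)$ is realizable in some Hilbert space if and only if*

(i) *$h$ has no point of odd least period $m$ with $3\le m<m_*$;*

(ii) *$\sigma=0$, or $h$ has at most one fixed point.*

*In this case it is realizable in $\ell^2$ by a function $f$ that attains its minimum.*

*Proof.* Condition (i) is necessary by Lemma 3.2. Condition (ii) is necessary because a strongly convex function has at most one critical point.

Assume (i) and (ii). If $h$ has no fixed point, add an isolated one to $K$. Any realizing function will then have a minimizer. By (i), the set $\Pi$ consists of the fixed points and possibly of points of least period exactly $m_*$. Put $m=m_*$ if points of the second kind exist, and $m=1$ otherwise. Thus $h^m$ is the identity on $\Pi$.

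We first construct a continuous pair $Z_0=(X_0,F_0)$ on $\Pi$ with $D_{Z_0}\ge0$ and $X_0$ injective.

If $\sigma=0$, take a continuous injection $\iota:\Pi\to\ell^2$ and the pair $(\sum_{j=0}^{m-1}\iota\circ h^j,0)$. It separates the fixed points. Since $b=1$, it has $u=0$, so its function (3.5) is zero. If $\sigma>0$, there is only one fixed point, and we take the zero pair instead.

If $m\ge3$, let $(\xi_j)$ be a model $m$-cycle. The nonfixed points of $\Pi$ have a countable base of relatively open sets $O$ for which $O,hO,\dots,h^{m-1}O$ are disjoint. For each such $O$, put $\chi=\operatorname{dist}(\cdot,\Pi\setminus O)$ and

$$X_O(p)=\sum_{j=0}^{m-1}\chi(h^{-j}p)\xi_j,\qquad F_O(p)=\frac{g_0}2\Big(\sum_{j=0}^{m-1}\chi(h^{-j}p)\Big)^2.$$

At most one term of each sum is nonzero. Hence $X_O(p)=t\xi_j$, $X_O(hp)=t\xi_{j+1}$, and $F_O(p)=g_0t^2/2$ for some $t\ge0$ and some $j$. By (3.3), the function (3.5) of this pair is nonnegative.

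If $p\in O$ and $q\in\Pi\setminus O$, then $X_O(p)\ne X_O(q)$, because the $\xi_j$ are distinct and have equal norms. Add all the pairs constructed so far, with positive weights that make their sizes summable. This gives $Z_0$.

Extend $Z_0$ continuously to $K$ by Lemma 2.4. The function

$$\omega=\operatorname{dist}(\cdot,\mathcal N)-D_{Z_0}$$

is continuous on $K\times K$ and nonpositive on $\mathcal N$. Let $Z_1,Z_2,\dots$ be given by Lemma 3.4. Their sizes are summable, so $Z=(X,F)=\sum_{k\ge0}Z_k$ is a continuous pair, and we may regard $X$ as taking values in $\ell^2$. By (3.13),

$$D_Z\ge\operatorname{dist}(\cdot,\mathcal N)\ge0. \tag{3.14}$$

Lemma 2.2 gives $f\in\mathcal F_{\sigma,L}(\ell^2)$ with $X\circ h=T_f\circ X$.

Finally, suppose that $X(p)=X(q)$. Then $X(hp)=X(hq)$, so $v(p)=v(q)$ and $D_Z(p,q)+D_Z(q,p)=0$. By (3.14), $(p,q)\in\mathcal N$. Since $X_0$ is injective on $\Pi$, it follows that $p=q$. □

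Every $T_f$ is Lipschitz, so a system that is realizable in finite dimension is conjugate to a Lipschitz self-mapping of a compact Euclidean set. When $\Pi$ is empty, this is the only additional restriction.

**Theorem 3.6.** *Let $0\le\sigma<L$ and $\lambda>0$ satisfy $(1-\lambda\sigma)(\lambda L-1)>1$. Let $(K,h)$ be a compact system with no fixed point and no point of odd least period $m\le m_*$. Then $(K,h)$ is realizable in a finite-dimensional space if and only if it is topologically conjugate to a Lipschitz self-mapping of a compact subset of a Euclidean space.*

*Proof.* Only sufficiency remains. Let $K\subset\mathbb R^d$, and let $\Lambda\ge1$ be a Lipschitz constant of $h$. Choose $a\in(1,bs)$ and $\gamma\in(0,1/2]$ with $\Lambda^{2\gamma}<a$. For $\delta>0$, put $\rho(p,q)=\min\{1,\|p-q\|/\delta\}$.

We claim that there is a mapping $\zeta$ from $K$ into a finite-dimensional space such that

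$$\begin{gathered}
\|\zeta\|\le C,\qquad\rho(p,q)^\gamma\le\|\zeta(p)-\zeta(q)\|\le C\rho(p,q)^\gamma,\\
\langle\zeta(p),\zeta(q)\rangle=0\quad\text{if }\|p-q\|\ge C\delta,
\end{gathered}\tag{3.15}$$

with $C$ independent of $\delta$.

Take $J$ from Lemma 2.3 and a compactly supported Lipschitz function $\chi:\mathbb R^d\to[0,1]$ equal to one on $[0,1]^d$. The mapping $\eta(z)=\chi(z)(1,Jz)$ is bounded and $\gamma$-Hölder. For some $c>0$,

$$\|\eta(z)-\eta(z')\|\ge c\min\{1,\|z-z'\|\}^\gamma,\quad\forall z\in[0,1]^d,\ z'\in\mathbb R^d.$$

If $\chi(z')=0$, this follows from the first coordinate. Otherwise it follows from

$$\|Jz-Jz'\|\le\|Jz-\chi(z')Jz'\|+(1-\chi(z'))\|Jz'\|,$$

since $J$ is bounded on the support of $\chi$. Put $\zeta(p)=c^{-1}(\eta(p/\delta-k))_{k\in\mathbb Z^d}$. Only finitely many components are nonzero on $K$, and the number that are nonzero at any one point is bounded independently of $\delta$. This proves (3.15).

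Choose $n\ge1$, independently of $\delta$, with $C^2\Lambda^{2\gamma n}\le a^n$, and put

$$Y=\bigoplus_{k=0}^{n-1}a^{-k/2}\,\zeta\circ h^k.$$

By (3.15), $a^{-n}\|\zeta(h^np)-\zeta(h^nq)\|^2\le\|\zeta(p)-\zeta(q)\|^2$. Consequently,

$$\|Y(hp)-Y(hq)\|^2\le a\|Y(p)-Y(q)\|^2. \tag{3.16}$$

Let $Z'$ be the pair formed from $Y$ as in (3.6). Put $\varepsilon=\min_K\|p-hp\|>0$ and $r_0=\varepsilon/(2\Lambda^n)$, and assume that $C\delta\le\varepsilon/2$.

If $\|p-q\|\le r_0$, then $\|h^kp-h^{k+1}q\|\ge\varepsilon/2$ for $k<n$, so $Y(p)\perp Y(hq)$. The same argument applies to $(q,p)$ and $(p,p)$. Thus the last two terms of (3.6) vanish. With $\kappa_1=(bs-a)/2$, we obtain

$$D_{Z'}\ge\kappa_1\rho^{2\gamma}\ge\kappa_1\rho\quad\text{if }\|p-q\|\le r_0,\qquad D_{Z'}\ge-C_1\quad\text{everywhere}. \tag{3.17}$$

The positive constants $r_0,\kappa_1,C_1$ do not depend on $\delta$.

Here $\mathcal N$ is the diagonal. A sufficiently long finite sum in Lemma 3.4 therefore gives an elementary pair $Z$, independent of $\delta$, with

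$$D_Z(p,q)\ge(C_1+\kappa_1)\min\{1,\|p-q\|/r_0\}-\frac{\kappa_1}2. \tag{3.18}$$

Since $Z$ and $h$ are Lipschitz, $|D_Z(p,q)|\le C_2\|p-q\|$ for some $C_2$. Now fix $\delta$ so small that also $C_2\delta\le\kappa_1/2$. Then $D_Z\ge-\kappa_1\rho/2$ everywhere.

Together with (3.17) and (3.18), this shows that $D_{Z+Z'}(p,q)>0$ whenever $p\ne q$. Lemma 2.2 and the last paragraph of the proof of Theorem 3.5 give the required realization. □

The next theorem shows that the behavior is entirely different when $\beta<0$. For $b\le0$, the mapping $-T_f$ is a convex gradient, and that case is close to the period-two theorem of Poljak and Turzík [19].

**Theorem 3.7.** *Let $0\le\sigma<L$ and $\lambda>0$ satisfy $(1-\lambda\sigma)(\lambda L-1)<1$. If $f\in\mathcal F_{\sigma,L}(H)$ and the sequence $x_{k+1}=T_fx_k$ is bounded, then*

$$\sum_{k=0}^\infty\|x_{k+2}-x_k\|^2<\infty.$$

*In particular, every strong cluster point of the sequence has period one or two.*

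*Proof.* Apply Lemma 2.2 to the orbit, with bounded $F_k$, and denote the left-hand side of (2.2) by $D_{i,j}$. Put $w_k=x_{k+2}-x_k$. Write $\equiv$ when the difference of two sequences has bounded partial sums. Telescoping gives

$$\langle x_k,w_k\rangle\equiv-\tfrac12\|w_k\|^2,\qquad\langle x_{k+1},w_k\rangle\equiv0,\qquad\langle x_k,w_{k+1}\rangle\equiv-\langle w_k,w_{k+1}\rangle.$$

Moreover,

$$\begin{aligned}
D_{k,k+2}&\equiv-\langle bx_k-x_{k+1},\,sw_k+w_{k+1}\rangle,\\
D_{k,k+2}+D_{k+2,k}&=\langle bw_k-w_{k+1},\,sw_k+w_{k+1}\rangle.
\end{aligned}$$

It follows that

$$2D_{k,k+2}\equiv\beta\|w_k\|^2+2b\langle w_k,w_{k+1}\rangle,\qquad2D_{k+2,k}\equiv\beta\|w_k\|^2-2s\langle w_k,w_{k+1}\rangle.$$

Put $S_n=\sum_{k\le n}\|w_k\|^2$ and $R_n=\sum_{k\le n}\langle w_k,w_{k+1}\rangle$. For a constant $C$ independent of $n$,

$$\beta S_n+2bR_n\ge-C,\qquad\beta S_n-2sR_n\ge-C,\qquad|R_n|\le S_n+C. \tag{3.19}$$

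If $b,s\ge0$, add the first two inequalities with weights $s$ and $b$ to obtain $\beta S_n\ge-C$. As $\beta<0$, this bounds $S_n$.

If $b<0$, then $s>|b|$, so $\beta+2|b|<-(1-|b|)^2\le0$. The first and third inequalities then bound $S_n$. If $s<0$, the same argument applies to the second and third. □

Applying Theorems 3.5 and 3.6 to two copies of a system, we obtain the following corollary.

**Corollary 3.8.** *If $\beta>0$, every compact system $(K,h_0)$ is conjugate to a restriction of $T_f^2$ for some $f\in\mathcal F_{\sigma,L}(\ell^2)$. If $h_0$ is a Lipschitz self-mapping of a compact Euclidean set, a finite-dimensional space suffices.*

*Proof.* On $K\times\{0,1\}$, put $h(p,0)=(p,1)$ and $h(p,1)=(h_0p,0)$. This mapping has no point of odd period, and $h^2(p,0)=(h_0p,0)$. □

**Corollary 3.9.** *Let $0\le\sigma<L$ and $\lambda>0$. The following are equivalent:*

(i) *some $T_f$, $f\in\mathcal F_{\sigma,L}(\ell^2)$, has an orbit of least period three;*

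(ii) *$(1-\lambda\sigma)(\lambda L-2)\ge1$;*

(iii) *every compact system with at most one fixed point is realizable in $\ell^2$.*

*If $\sigma=0$ and $\lambda L\ge3$, a single $f\in\mathcal F_{0,L}(\ell^2)$ realizes all compact systems.*

*Proof.* Formula (3.1) holds for all parameters. For $m=3$ it gives $\Delta_1=(\beta+s)d_1$ and $\Delta_2=(\beta-b)d_1$. Thus (i) implies $\beta\ge b$, which is (ii).

Since $b+s>0$, condition (ii) forces $b>0$ and $s>1$, so $\beta\ge b>0$. A centered equilateral triangle is then a model cycle. Lemma 3.2 gives $m_*\le3$, and Theorem 3.5 gives (iii). Clearly (iii) implies (i).

For the last assertion, apply Theorem 3.5 to the shift on $Q^{\mathbb N}$, where $Q$ is the Hilbert cube. If $\iota:K\to Q$ is an embedding, then $p\mapsto(\iota(h^kp))_{k\ge0}$ embeds $(K,h)$ in this shift. □

## 4. Some Applications

We return to the system (1.3), which includes the constraint set $E$.

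**Theorem 4.1.** *Let $m\ge2$ and $\lambda,L>0$. The following are equivalent:*

(i) *for every Hilbert space $H$, every nonempty closed convex $E\subset H$, and every $f\in\mathcal F_{0,L}(H)$, all solutions of (1.3) with $A=\nabla f$ are constant;*

(ii) *either $m$ is even and $\lambda L<2$, or $m$ is odd and $\lambda L<2m/(m-1)$.*

*Proof.* Put $r=\lambda L$. If $m$ is even and $r\ge2$, take $E=H=\mathbb R$ and $f(x)=x^2/\lambda$, so that $T_f=-I$. If $m$ is odd and $r\ge2m/(m-1)$, then $m\ge m_*$, and Lemma 3.1 gives a nonconstant solution with $E=H=\mathbb R^{m-1}$. Thus (i) implies (ii).

Conversely, let $(x_k)$ solve (1.3). Taking $x=x_k$ in (1.3) and using the Lipschitz continuity of $\nabla f$, we get

$$f(x_{k+1})\le f(x_k)-\Big(\frac1\lambda-\frac L2\Big)\|x_{k+1}-x_k\|^2.$$

Summation settles the case $r<2$. It remains to treat odd $m$. By increasing $L$ if necessary, we may assume that $2<r<2m/(m-1)$.

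Put $s=r-1$ and

$$u_k=\lambda\nabla f(x_k),\qquad v_k=rx_k-u_k,\qquad z_{k+1}=x_k-u_k-x_{k+1}.$$

Regard $x,u,v,z$ as elements of $H^m$, and let $(Rx)_k=x_{k+1}$. Then

$$u=(I-R)x-Rz,\qquad v=(sI+R)x+Rz. \tag{4.1}$$

Lemma 2.2 with $y_k=x_k-u_k$, and the inequalities (1.3), give respectively

$$\langle u,(I-R^j)v\rangle\ge0,\qquad\langle z,(I-R^j)x\rangle\ge0,\quad\forall j. \tag{4.2}$$

Subtracting from each sequence its mean preserves (4.1) and (4.2). We may therefore work in the subspace of sequences with mean zero.

Since $m$ is odd, $(I+R)^{-1}=\frac12\sum_{j=0}^{m-1}(-1)^jR^j$. On this subspace we also have $\sum_{j=1}^{m-1}(I-R^j)=mI$. Hence

$$W:=(I+sR)(I+R)^{-1}=\frac12\sum_{j=1}^{m-1}\Big(\frac rm+(-1)^j(r-2)\Big)(I-R^j). \tag{4.3}$$

All coefficients in (4.3) are positive. Furthermore, $W^*=(sI+R)(I+R)^{-1}$ and $W+W^*=rI$.

Expand $\langle u,Wv\rangle$ by (4.1). The term quadratic in $x$ vanishes, because

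$$(I-R)^*W(sI+R)=(R-I)(I+R)^{-1}(sI+R)^*(sI+R)$$

is skew-adjoint. The mixed terms add up to

$$\big\langle z,\,R^{-1}W^*\big((I-R)-(I+sR)\big)x\big\rangle=-r\langle z,W^*x\rangle.$$

The term quadratic in $z$ is $-\frac r2\|z\|^2$. Therefore

$$\langle u,Wv\rangle+r\langle z,W^*x\rangle+\frac r2\|z\|^2=0. \tag{4.4}$$

By (4.2) and (4.3), all three terms are nonnegative. So $z=0$ and $\langle u,(I-R^j)v\rangle=0$ for each $j$. Summing over $j$ gives $\langle u,v\rangle=0$. On the other hand, $u=(I-R)x$, so

$$\langle u,v\rangle=r\langle u,x\rangle-\|u\|^2=\Big(\frac r2-1\Big)\|u\|^2.$$

Thus $(I-R)x=0$, and the solution is constant. □

The case $m=3$ concerns the system of Kumam et al. [4].

**Corollary 4.2.** *Let $A:H\to H$ be an $\alpha$-inverse-strongly monotone gradient, and let $0<\lambda=\mu=\tau<3\alpha$. Then every solution of (1.2) has $x^*=y^*=z^*$, and this point solves $VI(A,E)$. For every $\lambda\ge3\alpha$, the conclusion fails for some such $A$ with $E=H=\mathbb R^2$.*

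The gradient assumption cannot be dropped. If $S$ is the rotation of the plane through $2\pi/3$, then $A=(I-S)/(2\alpha)$ is $\alpha$-inverse-strongly monotone and gives nonconstant solutions already at $\lambda=2\alpha$.

**Corollary 4.3.** *Let $\lambda L>2$, and let $(K,h)$ be a compact system. There are a closed convex $E\subset\ell^2$, a function $f\in\mathcal F_{0,L}(\ell^2)$, and a continuous injection $X:K\to E$ with*

$$X\circ h=P_E(I-\lambda\nabla f)\circ X$$

*if and only if every odd least period $m\ge3$ of $h$ satisfies $\lambda L\ge2m/(m-1)$.*

*Proof.* Necessity follows from Theorem 4.1. Sufficiency follows from Theorem 3.5 with $\sigma=0$ and $E=\ell^2$. □

**Corollary 4.4.** *Let $0<\sigma<L$ and $\kappa=L/\sigma$, and consider unconstrained gradient steps for the class $\mathcal F_{\sigma,L}$.*

(i) *If $\kappa<3+2\sqrt2$, then at every step size every bounded orbit satisfies $\sum\|x_{k+2}-x_k\|^2<\infty$.*

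(ii) *If $\kappa>3+2\sqrt2$, then at the step $\lambda=\frac12(1/\sigma+1/L)$ every compact system without points of odd period is realizable in $\ell^2$.*

(iii) *Least period three occurs for some function and some step size if and only if $\kappa\ge4+2\sqrt3$.*

*Proof.* The maximum of $(1-\lambda\sigma)(\lambda L-1)$ over $\lambda$ is $(\kappa-1)^2/(4\kappa)$, attained at the step in (ii). The maximum of $(1-\lambda\sigma)(\lambda L-2)$ is $(\kappa-2)^2/(4\kappa)$. Now apply Theorems 3.7 and 3.5 and Corollary 3.9. □

*Remark 4.5.* The realizations above are topological conjugacies onto invariant sets, and we do not claim that these sets attract nearby orbits. We have not classified the dynamics on the curve $\beta=0$, the constrained dynamics with $\sigma>0$, or the finite-dimensional realizations of systems with $\Pi\ne\emptyset$. Unequal steps in (1.2) are also not treated.
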